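\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newtheorem*{definition*}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Near-Optimal Clusters of Persistence Diagrams\\ and Discrete Measures in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams (PDs), and discrete measures in general, are commonly clustered with the $k$-means objective of the quadratic transport metric. This is done with Lloyd iterations, which do not control the distance to the global optimum. We prove that the problem has a polynomial-time approximation scheme for every fixed $k$. For PDs, the running time is polynomial in the number of points per diagram and near-linear in the number of diagrams. The error is purely relative, no assumption is made on the data, and centroids are measures, as in the convex formulation of Lacombe, Cuturi and Oudot. The scheme extends to Wasserstein $k$-means in any dimension, even when the dimension is part of the input. We also show that Wasserstein $k$-means is harder than its Euclidean counterpart. Under standard complexity hypotheses, already in dimension three, the exponent of the running time must grow linearly with $k$, and it must grow polynomially with the inverse accuracy even for two clusters.
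\end{abstract}

\section{Introduction}

Topological data analysis describes a shape, an image or a point cloud by the scales at which its components, loops and cavities appear and vanish \cite{EH}. The result is a \emph{persistence diagram} (PD), a finite multiset of points above the diagonal of the plane. A collection of objects thus becomes a collection of PDs, and one of the first things to ask of such a collection is whether it splits into a few groups with recognizable representatives.

\textbf{Clustering PDs.} Diagrams are compared by optimal partial matching. Their means for this metric were first computed by local search \cite{Turner}. Lacombe, Cuturi and Oudot \cite{LCO} made the averaging problem convex by letting the mean be a measure, and used this to run $k$-means on thousands of diagrams. Convexity only helps once the partition is known, however. The partition is still found by Lloyd iterations, in that paper as in later work on PDs \cite{Vidal,Cao} and in the literature on clustering discrete distributions \cite{Ye}. We ask whether a provably near-optimal clustering can be found in polynomial time.

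\textbf{Related work.} The case $k=1$ is the Wasserstein barycenter problem. It is solvable in polynomial time in fixed dimension \cite{AB} and has an approximation scheme in any dimension \cite{WX}. For $k\ge2$, there are results on convergence to stationary points \cite{Cao} and on recovery of well-separated clusters of Gaussians \cite{Zhuang}. To our knowledge, the best worst-case ratio available in polynomial time for fixed $k$ is $2$, obtained by trying all $k$-tuples of inputs as centroids.

In Euclidean space, $k$-means can be approximated within $1+\eps$ in time $2^{\mathrm{poly}(k/\eps)}$ times the input size \cite{KSS}. The reason is that $O(1/\eps)$ random points of a cluster determine a good centroid \cite{Inaba}. This argument does not carry over, because averaging sampled diagrams requires matching them, and the right matching depends on the unknown centroid. General frameworks for non-Euclidean clustering \cite{ABS,Abbasi} can be applied through the doubling dimension, but the resulting running times are at least exponential in the number of points per diagram.

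\textbf{Contributions.} We give a polynomial-time approximation scheme for $k$-means on PDs and on discrete measures in $\R^s$, for every fixed $k$ (Theorem~\ref{thm:main}). Its main ingredient is a procedure that corrects a tentative centroid one diagram at a time, and that can be corrected only logarithmically many times before it serves \emph{every} diagram almost as well as the unknown centroid (Proposition~\ref{prop:online}). We then prove that in $\R^3$ neither $k$ nor $\eps$ can be removed from the exponent of the running time (Theorem~\ref{thm:lower}).

Several tools are borrowed. Multiplicative updates were applied to barycenters in \cite{CD,LCO,Dvinskikh,ARSY}. Our regret computation is the one of \cite{KW,CMS}, with experts that enter late in the spirit of \cite{FSSW}. Feeding a badly served point to a guessed cluster is the strategy of \cite{BHI,Abbasi}, and the seeding is that of \cite{AV,ADK}. The lower bounds use densely sampled curves as nearly free conductors of mass, as in \cite{ANN}.

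\textbf{Notations.} There are $N\ge 2$ inputs, each with at most $n\ge2$ atoms. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\delta_x$ for a Dirac mass, and $\odot$ for the entrywise product. Logarithms are natural unless indicated. For running times, coordinates are $b$-bit integers and masses are $b$-bit rationals with a common denominator.

\section{Background on OT, PDs and $k$-means}\label{sec:background}

\textbf{Ground spaces.} We treat two metric spaces $(\XX,\rho)$ together. In the \emph{Euclidean setting}, $\XX=\R^s$, $\rho(x,y)=|x-y|$, and a measure is a finitely supported probability measure. In the \emph{diagram setting}, $\XX$ is the open half-plane above the diagonal, together with one point $\Delta$ that stands for the diagonal. With $h(x)$ the Euclidean distance from $x$ to the diagonal, we use the quotient metric
\[
\rho(x,\Delta)=h(x),\qquad \rho(x,y)=\min\{|x-y|,\ h(x)+h(y)\}.
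\]
A measure is then any finitely supported nonnegative measure on the half-plane. Mass on $\Delta$ is ignored, so $\delta_\Delta=0$. In the Euclidean setting, all mentions of $\Delta$ should be skipped.

\textbf{Optimal transport (OT).} A plan from $\mu$ to $\nu$ is a finitely supported nonnegative measure $\pi$ on $\XX^2$ whose marginals agree with $\mu$ and $\nu$ away from $\Delta$. Set
\[
d(\mu,\nu)^2=\min_\pi\int\rho(x,y)^2\,\mathrm d\pi(x,y).
\]
This is the $2$-Wasserstein distance in the Euclidean setting. In the diagram setting, an optimal plan never uses a pair with $|x-y|>h(x)+h(y)$, since sending both points to $\Delta$ is cheaper. Hence $d$ is the usual diagram distance $d_2$, extended to measures as in \cite{LCO}, and it is a metric \cite[Propositions 3.1 and 3.2]{DL}. Averaging plans shows that $\mu\mapsto d(\mu,\nu)^2$ is convex. We use the gluing lemma in the following form.

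\begin{lemma}[Particles]\label{lem:glue}
Let $\mu,D_0,\dots,D_m$ be measures. There is a finite set of particles $\omega$, each with a mass $a_\omega>0$, a position $z_\omega\in\XX$ and partners $y_{\omega,0},\dots,y_{\omega,m}\in\XX$, such that $\sum_\omega a_\omega\delta_{(z_\omega,y_{\omega,t})}$ is an optimal plan from $\mu$ to $D_t$ for every $t$. In particular, $\rho(z_\omega,y_{\omega,t})=|z_\omega-y_{\omega,t}|$ when both points differ from $\Delta$.
\end{lemma}

\begin{definition*}
Given inputs $D_1,\dots,D_N$, the \emph{energy} of centroids $\nu_1,\dots,\nu_k$ is
\[
\EE(\nu_1,\dots,\nu_k)=\sum_{i=1}^N\min_{j\le k}d(\nu_j,D_i)^2 ,
\]
and $\OPT$ is its infimum over all $k$-tuples of measures.
\end{definition*}

For $k=1$ this is the barycenter problem of \cite{LCO}. The restriction to finite supports does not change the infimum, by density. Centroids may have fractional masses, and we do not claim that they can be rounded to diagrams without loss: three planar point clouds need not have a point cloud among their barycenters \cite{EP}.

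\section{Online estimation of a centroid using multiplicative updates}\label{sec:online}

Suppose that we know an input $X$ and a number $B>0$ with $d(X,\mu)^2\le B$, where $\mu$ is an unknown centroid. We want to do as well as $\mu$, up to an error $O(\eps B)$, after seeing few diagrams. Since $B$ can be arbitrarily small compared with the extent of the diagrams, we describe a candidate by how it differs from $X$. From now on $1/\eps\ge4$ is an integer.

\textbf{Transport budgets as coordinates.} A \emph{move} $e$ has a source $x_e\in\supp X\cup\{\Delta\}$, a target $z_e\ne x_e$ and a price $w_e=\rho(x_e,z_e)^2$. Given a finite family $E$ of moves and $q\in\R^E$, spend the budget $q_e$ on move $e$:
\[
\mu_q=X+\sum_{e\in E}\frac{q_e}{w_e}\,(\delta_{z_e}-\delta_{x_e}).
\]
This is a measure when $q$ belongs to the polyhedron
\[
\KK(E)=\Big\{q\ge0:\ \sum_{e:\,x_e=x}q_e/w_e\le X(\{x\})\ \text{ for all }x\in\supp X\Big\}.
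\]
For a measure $D$ and $L=4/\eps$, define on all of $\R^E$
\begin{equation}\label{eq:H}
H_{E,D}(q)=\min_{q'\in\KK(E)}\ d(\mu_{q'},D)^2+L\|q-q'\|_1 .
\end{equation}
Up to a factor $1+\eps$, this turns the squared distance into a convex function whose Lipschitz constant does not depend on the geometry.

\begin{prop}\label{prop:l1}
The function $H_{E,D}$ is convex and $L$-Lipschitz for $\|\cdot\|_1$, and $H_{E,D}(q)\le d(\mu_q,D)^2$ on $\KK(E)$. If $\bar q$ is a point of $\KK(E)$ nearest to $q\in\R^E$ for $\|\cdot\|_1$, then
\[
d(\mu_{\bar q},D)^2\le(1+\eps)\,H_{E,D}(q).
\]
\end{prop}

\textbf{Menus.} Useful moves can occur at any scale, and anywhere along the diagonal, so we create them as diagrams arrive. To each pair $x\ne y$ in $\XX$ we attach a \emph{menu} $Z(x,y)$ of at most $\zeta$ targets, using one of two rules.

\begin{itemize}
\item \emph{Grid menus}, for diagrams ($s=2$) and for fixed dimension $s$. Let $r=\rho(x,y)$, and take the grid whose mesh is the largest power of two not exceeding $\eps^2r/\sqrt s$. The menu consists of the grid points within Euclidean distance $3r$ of a point of $\{x,y\}\setminus\{\Delta\}$. For diagrams, we discard those outside the half-plane and add $\Delta$. Here $\zeta=O_s(\eps^{-2s})$.
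\item \emph{Constant menus}: $Z(x,y)=Z$ for a given finite set $Z$, and $\zeta=|Z|$.
\end{itemize}
With grid menus, we call every measure \emph{admissible}. With constant menus, the admissible measures are those supported on $Z$.

\textbf{The learner.} Let $M$ be the least positive integer such that
\[
M\ge49\,\eps^{-4}\log(2\Lambda),\qquad\text{where }\Lambda=M(n+1)^2\zeta .
\]
Thus $M=O(\eps^{-4}\log(n\zeta/\eps))$. Algorithm~\ref{alg:learner} creates at most $\Lambda$ moves. Its step size satisfies $\eta L\le1/2$, so its weights stay positive.

\begin{algorithm}[ht]
\caption{Online estimation of a centroid}\label{alg:learner}
\begin{algorithmic}
\STATE \textbf{Input:} Reference $X$, scale $B>0$, measures $D_1,\dots,D_M$ revealed one at a time.
\STATE \textbf{Init:} $E=\emptyset$, $q$ the empty vector, $\eta=\eps^3/16$, $\theta=B/\Lambda$.
\FOR{$t=1,\dots,M$}
\STATE Announce $\nu_t=\mu_{\bar q}$, where $\bar q\in\KK(E)$ is nearest to $q$ for $\|\cdot\|_1$. Then receive $D_t$.
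\STATE For all distinct $x\in\supp X\cup\{\Delta\}$ and $y\in\supp D_t\cup\{\Delta\}$, and all $z\in Z(x,y)\setminus\{x\}$, add to $E$ a new move from $x$ to $z$ with weight $\theta$, even if an identical move already exists.
\STATE Compute a subgradient $g$ of $H_{E,D_t}$ at $q$, and set $q:=q\odot(1-\eta g)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}[Few corrections suffice]\label{prop:online}
Let $X,D_1,\dots,D_M$ be any measures with at most $n$ atoms each, and let $\mu$ be admissible with $d(X,\mu)^2\le B$. Then
\[
\sum_{t=1}^M d(\nu_t,D_t)^2\le\sum_{t=1}^M\Big((1+6\eps)\,d(\mu,D_t)^2+6\eps B\Big).
\]
\end{prop}

The proof follows each particle of $\mu$. A particle can be left at its partner $x$ in $X$ until some diagram gives it a partner $y$ for which this is noticeably wasteful. At that moment, the pair $(x,y)$ reveals the scale of the missing displacement, and $Z(x,y)$ contains a good substitute for the true position. Each particle therefore needs at most one move. Learning the budget of a move costs a logarithmic multiple of that budget, and the budgets add up to $O(B)$. Details are in the supplementary material.

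\section{An approximation scheme for $k$-means}\label{sec:kmeans}

We run one learner per cluster. A rough solution provides the references. After that, as long as the energy is too high, an input drawn in proportion to its current cost has probability $\Omega(\eps)$ of being a valid correction for the learner of its optimal cluster. We do not know which learner that is, so we guess. Proposition~\ref{prop:online} bounds the number of guesses by $kM$. Since $M$ is logarithmic in $n$, all guesses are right with inverse polynomial probability.

\begin{algorithm}[ht]
\caption{One trial of the clustering scheme (stop as soon as the energy is zero)}\label{alg:trial}
\begin{algorithmic}
\STATE \textbf{Input:} $D_1,\dots,D_N$, number of clusters $k$, accuracy $\eps$.
\STATE \textbf{Seeding:} Let $S$ contain one uniformly random input. Then, $k-1$ times, add to $S$ an input $D_i$ drawn with probability proportional to $d(D_i,S)^2$. Set $\Psi=\sum_i d(D_i,S)^2$.
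\STATE \textbf{Init:} For each $j\le k$, draw uniformly $X_j\in S$ and a power of two $B_j\in[\Psi/N,64\Psi]$. Start a copy of Algorithm~\ref{alg:learner} with $(X_j,B_j)$, and let $\nu^j$ denote its latest announcement.
\FOR{$kM$ steps}
\STATE Draw $i$ with probability proportional to $\min_j d(\nu^j,D_i)^2$, and draw $j\le k$ uniformly.
\STATE Give $D_i$ to learner $j$, unless it has already received $M$ inputs.
\ENDFOR
\STATE \textbf{Output:} The tuple $(\nu^1,\dots,\nu^k)$ of least energy seen during the trial.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $k\ge1$ and $\eps\in(0,1/2]$, a randomized algorithm returns $k$ measures whose energy is at most $(1+\eps)\OPT$ with probability at least $3/4$. Its running time is as follows.
\begin{enumerate}
\item[(a)] For persistence diagrams, and for measures on $\R^s$ with $s$ fixed:
\[
N\cdot(n/\eps)^{O(k\eps^{-4}\log(k/\eps))}\cdot(\log_2 N)^{k+O(1)}\,b^{O(1)} .
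\]
\item[(b)] For measures on $\R^s$ with $s$ part of the input:
\[
(nN)^{O(k\eps^{-5}\log(k/\eps))}\cdot(sb)^{O(1)} .
\]
\end{enumerate}
\end{theorem}

The algorithm repeats Algorithm~\ref{alg:trial} and keeps the best output. Part (a) uses grid menus. Part (b) uses the constant menu of all averages of $1/\eps$ input atoms, a candidate support that comes from \cite{Inaba,WX}.

\section{Lower bounds}\label{sec:lower}

\textbf{Why approximate, and why fix $k$.} Both restrictions are needed for diagrams, because the problem contains Euclidean $k$-means.

\begin{prop}\label{prop:euclid}
For every instance of Euclidean $k$-means in $[0,1]^s$, one can compute in polynomial time an instance on PDs with $s$ points each that has the same optimal value.
\end{prop}

Euclidean $k$-means is NP-hard for $k=2$ \cite{Aloise}, and NP-hard to approximate within some constant greater than $1$ when $k$ is part of the input \cite{Awasthi}. The same statements thus hold for PDs.

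\textbf{The exponent.} In the Euclidean scheme of \cite{KSS}, the parameters $k$ and $\eps$ only affect a constant factor. This cannot be matched for measures. We use the Exponential Time Hypothesis (ETH) and its gap version (Gap-ETH), both for randomized algorithms.

\begin{theorem}\label{thm:lower}
Consider $k$-means on uniformly weighted clouds of $n$ points in $\R^3$, with $b=O(\log(nN))$. Let $f$ be any function.
\begin{enumerate}
\item[(a)] Under Gap-ETH, no algorithm achieves ratio $1.05$ in time $f(k)\,(nN)^{o(k)}$.
\item[(b)] Under ETH, for $k=2$, no algorithm achieves ratio $1+\eps$ in time $f(\eps)\,(nN)^{o(\eps^{-1/3})}$.
\end{enumerate}
\end{theorem}

For small fixed $\eps$, the exponent in Theorem~\ref{thm:main}(a) is therefore optimal in $\R^3$ up to a factor $O(\log k)$. Both parts follow from one construction, which forces a barycenter to choose one column in each of several matrices. Fractional masses and free support do not help it avoid this choice.

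\begin{prop}[Encoding discrete choices]\label{prop:wires}
Let $A^1,\dots,A^r$ be matrices with $N$ rows, at most $K$ columns, and entries in $\{1,\frac98,\frac54\}$. In time polynomial in $N,K,r$ one can build clouds $D_1,\dots,D_N$ of unit masses in $\R^3$, all of the same size, such that for every $C\subseteq\{1,\dots,N\}$,
\[
\Big|\inf_\mu\sum_{i\in C}d(\mu,D_i)^2-\sum_{l=1}^r\min_j\sum_{i\in C}A^l_{ij}\Big|\le5r .
\]
Here $\mu$ ranges over measures with the same total mass as the clouds.
\end{prop}

\section{Conclusion}

For a fixed number of clusters, $k$-means under the quadratic transport metric can be approximated arbitrarily well in polynomial time, for persistence diagrams and for discrete measures in any dimension. The convexity exploited in \cite{LCO} to average one cluster is also enough to find the clusters, once centroids are written in terms of transport budgets. This is a complexity result: the exponents are too large for direct use, and we report no experiments.

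Two questions remain open here. The first is whether the exponent can be made independent of $k$ and $\eps$ for diagrams. Our lower bound does not rule this out, since it needs curves that pass over one another. The second is whether a similar scheme exists when the centroids must have integer masses.

\begin{thebibliography}{99}\small
\bibitem{Abbasi} F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi, D.~Marx, R.~Sharma, J.~Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. \emph{FOCS}, 2023.
\bibitem{ABS} M.~Ackermann, J.~Bl\"omer, C.~Sohler. Clustering for metric and nonmetric distance measures. \emph{ACM Trans. Algorithms}, 2010.
\bibitem{ARSY} P.~Agarwal, S.~Raghvendra, P.~Shirzadian, K.~Yao. Efficient approximation algorithm for computing Wasserstein barycenter under Euclidean metric. \emph{SODA}, 2025.
\bibitem{ADK} A.~Aggarwal, A.~Deshpande, R.~Kannan. Adaptive sampling for $k$-means clustering. \emph{APPROX}, 2009.
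\bibitem{Aloise} D.~Aloise, A.~Deshpande, P.~Hansen, P.~Popat. NP-hardness of Euclidean sum-of-squares clustering. \emph{Machine Learning}, 2009.
\bibitem{AB} J.~Altschuler, E.~Boix-Adser\`a. Wasserstein barycenters can be computed in polynomial time in fixed dimension. \emph{JMLR}, 2021.
\bibitem{ANN} A.~Andoni, A.~Naor, O.~Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 2018.
\bibitem{AV} D.~Arthur, S.~Vassilvitskii. $k$-means++: the advantages of careful seeding. \emph{SODA}, 2007.
\bibitem{Awasthi} P.~Awasthi, M.~Charikar, R.~Krishnaswamy, A.~Sinop. The hardness of approximation of Euclidean $k$-means. \emph{SoCG}, 2015.
\bibitem{BHI} M.~B\u{a}doiu, S.~Har-Peled, P.~Indyk. Approximate clustering via core-sets. \emph{STOC}, 2002.
\bibitem{Cao} Y.~Cao, P.~Leung, A.~Monod. $k$-means clustering for persistent homology. \emph{Adv. Data Anal. Classif.}, 2024.
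\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem{CD} M.~Cuturi, A.~Doucet. Fast computation of Wasserstein barycenters. \emph{ICML}, 2014.
\bibitem{DL} V.~Divol, T.~Lacombe. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. \emph{J. Appl. Comput. Topol.}, 2021. arXiv:1901.03048.
\bibitem{Dvinskikh} D.~Dvinskikh. Stochastic approximation versus sample average approximation for Wasserstein barycenters. \emph{Optim. Methods Softw.}, 2022.
\bibitem{EH} H.~Edelsbrunner, J.~Harer. \emph{Computational Topology: An Introduction}. AMS, 2010.
\bibitem{EP} P.~Emami, B.~Pass. On the existence of Monge solutions to multi-marginal optimal transport with quadratic cost and uniform discrete marginals. Preprint, 2024.
\bibitem{FSSW} Y.~Freund, R.~Schapire, Y.~Singer, M.~Warmuth. Using and combining predictors that specialize. \emph{STOC}, 1997.
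\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{Inaba} M.~Inaba, N.~Katoh, H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{SoCG}, 1994.
\bibitem{KW} J.~Kivinen, M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.}, 1997.
\bibitem{KSS} A.~Kumar, Y.~Sabharwal, S.~Sen. Linear-time approximation schemes for clustering problems in any dimensions. \emph{J. ACM}, 2010.
\bibitem{LCO} T.~Lacombe, M.~Cuturi, S.~Oudot. Large scale computation of means and clusters for persistence diagrams using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{Man} P.~Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). \emph{SODA}, 2020.
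\bibitem{Turner} K.~Turner, Y.~Mileyko, S.~Mukherjee, J.~Harer. Fr\'echet means for distributions of persistence diagrams. \emph{Discrete Comput. Geom.}, 2014.
\bibitem{Vidal} J.~Vidal, J.~Budin, J.~Tierny. Progressive Wasserstein barycenters of persistence diagrams. \emph{IEEE Trans. Vis. Comput. Graph.}, 2020.
\bibitem{WX} J.~Wang, W.~Xie. Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607, 2025.
\bibitem{Ye} J.~Ye, P.~Wu, J.~Wang, J.~Li. Fast discrete distribution clustering using Wasserstein barycenter with sparse support. \emph{IEEE Trans. Signal Process.}, 2017.
\bibitem{Zhuang} Y.~Zhuang, X.~Chen, Y.~Yang. Wasserstein $K$-means for clustering probability distributions. \emph{NeurIPS}, 2022.
\end{thebibliography}

\section{Supplementary material}

\subsection{Omitted proofs from Sections \ref{sec:background} and \ref{sec:online}}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
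Take an optimal plan from $\mu$ to each $D_t$. In the diagram setting, add mass at $(\Delta,\Delta)$ so that the first marginals also agree at $\Delta$. Couple the plans by making the partners conditionally independent given the position. The atoms of this coupling are the particles. The last claim is the property of optimal plans noted in \S\ref{sec:background}.
\end{proof}

We will use the elementary inequality
\begin{equation}\label{eq:young}
(\alpha+\beta)^2\le(1+\eps)(\alpha^2+\beta^2/\eps).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
The map $q'\mapsto\mu_{q'}$ is affine, so $q'\mapsto d(\mu_{q'},D)^2$ is convex on $\KK(E)$. Its infimal convolution with $L\|\cdot\|_1$ is convex and $L$-Lipschitz. Taking $q'=q$ in \eqref{eq:H} gives the upper bound on $\KK(E)$.

Next we show that
\begin{equation}\label{eq:holder}
d(\mu_p,\mu_{p'})^2\le2\|p-p'\|_1\qquad\text{for }p,p'\in\KK(E).
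\end{equation}
If $p'\le p$ entrywise, then $\mu_p$ is obtained from $\mu_{p'}$ by sending mass $(p_e-p'_e)/w_e$ from $x_e$ to $z_e$, for each $e$. This mass is available because $p\in\KK(E)$, and the total cost is $\|p-p'\|_1$. In general, pass through the entrywise minimum of $p$ and $p'$, which lies in $\KK(E)$. The triangle inequality gives $d(\mu_p,\mu_{p'})\le\|(p-p')_+\|_1^{1/2}+\|(p'-p)_+\|_1^{1/2}$, and \eqref{eq:holder} follows.

Let $q'$ attain the minimum in \eqref{eq:H}. Since $\|\bar q-q\|_1\le\|q'-q\|_1$, inequality \eqref{eq:holder} gives $d(\mu_{\bar q},\mu_{q'})^2\le4\|q-q'\|_1$. By the triangle inequality and \eqref{eq:young},
\[
d(\mu_{\bar q},D)^2\le(1+\eps)\Big(d(\mu_{q'},D)^2+\frac4\eps\|q-q'\|_1\Big)=(1+\eps)H_{E,D}(q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:online}]
Let $E_t$ and $q_t$ be the moves and weights of round $t$, taken after the insertions and before the update. Let $H_t=H_{E_t,D_t}$, and let $g_t$ be the subgradient used, so that $\|g_t\|_\infty\le L$. Write $d_t=d(\mu,D_t)$. The total weight inserted during the run is $\theta|E_M|\le B$.

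\emph{Step 1: each particle needs at most one move.} Apply Lemma~\ref{lem:glue} to $\mu$ and $X,D_1,\dots,D_M$. Consider a particle with position $z$, partner $x$ in $X$, and partners $y_t$ in $D_t$. Say that it \emph{wakes} at the first $t$, if there is one, such that
\[
\rho(x,y_t)>(1+\eps)\,\rho(z,y_t).
\]
We claim that there is then a point $\hat z\in Z(x,y_t)$ with
\begin{equation}\label{eq:menu}
\rho(z,\hat z)\le\eps\,\rho(x,z).
\end{equation}
Put $r=\rho(x,y_t)>0$. The triangle inequality gives $\eps r/2\le\rho(x,z)\le2r$. With constant menus, or if $z=\Delta$, take $\hat z=z$. Otherwise, at least one of $x,y_t$ differs from $\Delta$, and by Lemma~\ref{lem:glue} its Euclidean distance to $z$ is at most $2r$. The grid point nearest to $z$ is within $\eps^2r/2\le\eps\rho(x,z)$ of $z$. It belongs to the menu and serves as $\hat z$, unless it lies on or below the diagonal. In that case $h(z)\le\eps^2r/2$, and $\hat z=\Delta$ works. This proves \eqref{eq:menu}.

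Since $\rho(x,z)>0$ and $\eps<1$, we have $\hat z\ne x$. Assign the particle to the move from $x$ to $\hat z$ that is created in round $t$ for the pair $(x,y_t)$.

\emph{Step 2: a comparison vector.} For $e\in E_M$, let $u_e$ be $w_e$ times the total mass of the particles assigned to $e$. By \eqref{eq:menu},
\[
\|u\|_1\le(1+\eps)^2d(X,\mu)^2\le2B .
\]
Let $u^t$ be the restriction of $u$ to $E_t$. The particles with partner $x\in\supp X$ have total mass $X(\{x\})$, so $u^t\in\KK(E_t)$. The measure $\mu_{u^t}$ places each particle at $\hat z$ if it woke at a time $\le t$, and at $x$ otherwise. In both cases the distance from that location to $y_t$ is at most $(1+\eps)\rho(z,y_t)+\eps\rho(x,z)$. Minkowski's inequality gives $d(\mu_{u^t},D_t)\le(1+\eps)d_t+\eps\sqrt B$. By Proposition~\ref{prop:l1} and \eqref{eq:young},
\begin{equation}\label{eq:comp}
H_t(u^t)\le(1+\eps)^3d_t^2+(1+\eps)\eps B .
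\end{equation}

\emph{Step 3: regret.} Let $q^{\rm end}$ be the weights after the last update. The update of round $t$ lowers the total weight by $\eta\langle g_t,q_t\rangle$, so
\begin{equation}\label{eq:tel}
\eta\sum_t\langle g_t,q_t\rangle\le B-\|q^{\rm end}\|_1 .
\end{equation}
Let $e$ be created in round $t_e$. Since $\log(1-\xi)\ge-\xi-\xi^2$ for $|\xi|\le1/2$,
\[
-\eta\sum_{t\ge t_e}g_{t,e}\le\log(q_e^{\rm end}/\theta)+M\eta^2L^2 .
\]
If $u_e>0$, then $u_e/\theta\le2\Lambda$ and $u_e\log(q_e^{\rm end}/u_e)\le q^{\rm end}_e$. Multiplying by $u_e$ and summing over $e$ therefore gives
\begin{equation}\label{eq:exp}
-\eta\sum_t\langle g_t,u^t\rangle\le2B\log(2\Lambda)+\|q^{\rm end}\|_1+2BM\eta^2L^2 .
\end{equation}
Add \eqref{eq:tel} and \eqref{eq:exp}. Using convexity, $\eta L^2=\eps$ and $\log(2\Lambda)\ge1$, we obtain
\begin{equation}\label{eq:regret}
\sum_t\big(H_t(q_t)-H_t(u^t)\big)\le\sum_t\langle g_t,q_t-u^t\rangle\le48\,\eps^{-3}B\log(2\Lambda)+2\eps MB .
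\end{equation}

\emph{Step 4: back to measures.} Let $q_t^-$ be the weights before the insertions of round $t$, extended by zero to $E_t$. The vector $\bar q$ that defines $\nu_t$, extended by zero, is a nearest point to $q_t^-$ in $\KK(E_t)$. Indeed, setting the new coordinates to zero preserves feasibility and does not increase the distance to $q_t^-$. By Proposition~\ref{prop:l1},
\[
d(\nu_t,D_t)^2\le(1+\eps)\big(H_t(q_t)+L\|q_t-q_t^-\|_1\big).
\]
Moreover $\sum_tL\|q_t-q_t^-\|_1\le LB\le\eps^{-3}B$, and $49\,\eps^{-3}\log(2\Lambda)\le\eps M$ by the choice of $M$. Together with \eqref{eq:comp} and \eqref{eq:regret}, this yields
\[
\sum_td(\nu_t,D_t)^2\le(1+\eps)^4\sum_td_t^2+(1+\eps)(4+\eps)\,\eps MB .
\]
For $\eps\le1/4$ we have $(1+\eps)^4\le1+6\eps$ and $(1+\eps)(4+\eps)\le6$.
\end{proof}

\subsection{Omitted proofs from Section \ref{sec:kmeans}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
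We obtain the ratio $1+O(\eps)$, which suffices after rescaling $\eps$.

\emph{Step 1: an admissible competitor.} Choose centroids of energy at most $(1+\eps)\OPT$. This is possible also when $\OPT=0$, since there are then at most $k$ distinct inputs. In case (a) these centroids are admissible.

In case (b), let $Z$ be the set of averages of $1/\eps$ input atoms, with repetitions allowed, so that $\zeta\le(nN)^{1/\eps}$. Apply Lemma~\ref{lem:glue} to a centroid and the inputs it serves. Consider a particle with position $z$ and partners $(y_i)$ of mean $\bar y$. The average $z'$ of $1/\eps$ independent uniformly chosen partners satisfies
\[
\mathbb E\sum_i|z'-y_i|^2=(1+\eps)\sum_i|\bar y-y_i|^2\le(1+\eps)\sum_i|z-y_i|^2 .
\]
So all particles can be moved into $Z$ at the price of a factor $1+\eps$. A centroid that serves no input is replaced by any input.

In both cases we have admissible $\mu_1,\dots,\mu_k$ of energy $\Theta\le(1+\eps)^2\OPT\le2\,\OPT$. Let $\mu_{j(i)}$ be a centroid nearest to $D_i$, and set $o_i=d(\mu_{j(i)},D_i)^2$ and $C_j=\{i:j(i)=j\}$. Empty clusters play no role below. Let $r_j$ be the mean of $o_i$ over $C_j$. Call $i\in C_j$ \emph{central} if $o_i\le2r_j$. At least half of each cluster is central.

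\emph{Step 2: seeding.} For the current set $S$, put $R_j=d(\mu_j,S)$ and $\Phi=\sum_j|C_j|R_j^2$. The quantity $\Phi$ does not increase as $S$ grows, and
\begin{equation}\label{eq:seed}
\sum_id(D_i,S)^2\le2\Phi+2\Theta .
\end{equation}
The first input drawn is central with probability at least $1/2$. Suppose that $\Phi>16\Theta$ before some later draw. Call $C_j$ \emph{far} if $R_j^2>8r_j$. A far cluster has no central input in $S$. The far clusters contribute at least $\Phi-8\Theta\ge\Phi/2$ to $\Phi$. A central input of a far cluster is at distance at least $R_j/2$ from $S$. These inputs therefore contribute at least $\Phi/16$ to the left side of \eqref{eq:seed}, which is at most $3\Phi$. One of them is drawn with probability at least $1/48$.

If every cluster has a central input in $S$, then $\Phi\le2\Theta$. Hence, with probability at least $48^{-k}$, the seeding either finds a solution of energy zero or ends with $\Phi\le16\Theta$. Assume the latter. Then $\OPT\le\Psi\le34\Theta$, because $|S|\le k$ and by \eqref{eq:seed}.

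\emph{Step 3: references and scales.} Say that the initialization is \emph{right} if each $X_j$ is a point of $S$ nearest to $\mu_j$, and each $B_j$ is the least power of two that is at least $\max\{R_j^2,\Psi/N\}$. Since $R_j^2\le16\Theta\le32\Psi$, this power lies in $[\Psi/N,64\Psi]$. The initialization is thus right with probability at least $(k\log_2(128N))^{-k}$. In that case
\[
d(X_j,\mu_j)^2\le B_j\quad\text{for all }j,\qquad\sum_j|C_j|B_j\le2\Phi+2\Psi\le100\,\Theta .
\]

\emph{Step 4: corrections.} Put $\tau_i=(1+6\eps)o_i+6\eps B_{j(i)}$ and $T=\sum_i\tau_i$, so that $T\le(1+606\eps)\Theta$. Consider a step of the loop. Let $c_i=\min_jd(\nu^j,D_i)^2$, and suppose that the energy $\sum_ic_i$ exceeds $(1+\eps)T$. Then
\[
\sum_{i:\,c_i>\tau_i}c_i\ \ge\ \sum_ic_i-T\ \ge\ \frac\eps2\sum_ic_i .
\]
Call the step \emph{lucky} if it draws an index $i$ with $c_i>\tau_i$, together with $j=j(i)$. Conditionally on the past, this has probability at least $\eps/(2k)$. In a lucky step,
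\[
d(\nu^j,D_i)^2>(1+6\eps)\,d(\mu_j,D_i)^2+6\eps B_j .
\]
If all $kM$ steps were lucky, some learner would receive $M$ inputs that all satisfy this inequality. That contradicts Proposition~\ref{prop:online}, which holds for every sequence, however it was chosen. So, with probability at least $(\eps/2k)^{kM}$, the energy is at most $(1+\eps)T=(1+O(\eps))\OPT$ at some point of the loop.

\emph{Step 5: running time.} A trial succeeds with probability at least
\[
p=\big(48\,k\log_2(128N)\big)^{-k}\,(\eps/2k)^{kM},
\]
so $\lceil2/p\rceil$ independent trials contain a success with probability at least $1-e^{-2}>3/4$. A trial computes $O(kMN)$ distances and $O(kM)$ projections and subgradients. Each is obtained from a linear program of dimension polynomial in $\Lambda$.

Bit sizes stay polynomial. In the linear program \eqref{eq:H}, the vector $q$ appears only in the right-hand side. A subgradient can therefore be read from a basic optimal dual solution, whose bit size is bounded independently of $q$. The bit size of the weights thus grows only additively from round to round. Transport problems have totally unimodular constraints, so the $N$ squared distances to a given centroid have a common denominator of polynomial bit size. A trial therefore takes time $N\cdot\mathrm{poly}(k,\Lambda,s,b,\log N)$.

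Finally, $M=O(\eps^{-4}\log(n/\eps))$ in case (a), and $M=O(\eps^{-5}\log(nN))$ in case (b). Substituting into $1/p$ gives the stated bounds.
\end{proof}

\subsection{Omitted proofs from Section \ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:euclid}]
Map $v\in[0,1]^s$ to the diagram with points $(3l+v_l,\,10s)$ for $l=1,\dots,s$. Between two such diagrams, the increasing matching costs $|v-v'|^2\le s$. It is optimal among perfect matchings, and any use of the diagonal costs more than $s$. The map is thus an isometry.

For any $m$ diagrams and any measure $\mu$, we claim that
\begin{equation}\label{eq:var}
\sum_id(\mu,D_i)^2\ge\frac1m\sum_{i<i'}d(D_i,D_{i'})^2 .
\end{equation}
Use the particles of Lemma~\ref{lem:glue} to build a plan between each pair of diagrams. For a particle with $z\ne\Delta$, represent the partners equal to $\Delta$ by the orthogonal projection of $z$ on the diagonal, and match $y_i$ with $y_{i'}$. Then $\sum_i|z-y_i|^2\ge\frac1m\sum_{i<i'}|y_i-y_{i'}|^2$, and Euclidean distances dominate $\rho$. For a particle with $z=\Delta$, send both partners to $\Delta$, and use $\sum_ih(y_i)^2\ge\frac1m\sum_{i<i'}(h(y_i)^2+h(y_{i'})^2)$, with $h(\Delta)=0$. Summing over particles proves \eqref{eq:var}.

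For our diagrams, the image of the Euclidean mean attains equality in \eqref{eq:var}. Every cluster therefore has the same optimal cost in both problems.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wires}]
\emph{Construction.} Let $P=20N(N+K+1)$. For one matrix $A$, let $\gamma_{ij}$ be $\sqrt{A_{ij}}$ rounded up to a multiple of $1/P$. Define \emph{row wires} and \emph{column wires} by
\begin{align*}
U_i&=[0,10K]\times\{10i\}\times\{0\},\\
V_j&=\big(\{10j\}\times[0,10N]\times\{10\}\big)\ \cup\ \bigcup_{i=1}^N\big(\{10j\}\times\{10i\}\times[\gamma_{ij},10]\big).
\end{align*}
Build this gadget for each $A^l$, and translate it by $(0,0,20l)$. Within a gadget, $\dist(U_i,V_j)=\gamma_{ij}$. Every other pair of distinct wires is at distance at least $10$. Let $X$ have a unit mass at each point of the wires whose coordinates are multiples of $1/P$, and set
\[
D_i=X+\sum_{l=1}^r\delta_{(0,\,10i,\,20l)} .
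\]
Thus $D_i$ has one extra unit on the $i$-th row wire of each gadget.

\emph{Upper bound.} Given columns $j_1,\dots,j_r$, take $\mu=X+\sum_l\delta_{(10j_l,\,0,\,20l+10)}$. In gadget $l$, join the extra unit of $\mu$ to that of $D_i$ by the path that follows $V_{j_l}$, crosses the gap, and follows $U_i$. Shift one unit of mass from each sample point of this path to the next. The steps along the wires have length $1/P$ and total length at most $10(N+K+1)$. The cost is at most
\[
\gamma_{ij_l}^2+10(N+K+1)/P\le A^l_{ij_l}+1/N .
\]
Summing over $l$ and $i\in C$ gives the upper bound.

\emph{Lower bound.} Let $m=|C|$. The claim is trivial for $m\le4$, so assume $m\ge5$. For each $i\in C$ we define a potential $\psi_i$ that is constant on each wire. In the gadget of a matrix $A$, put
\[
a_j=\frac1m\sum_{i\in C}A_{ij},\qquad\alpha=\min_ja_j,\qquad\beta=\alpha-\frac1m ,
\]
\[
\psi_i(V_j)=a_j-A_{ij},\qquad
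\psi_i(U_e)=\begin{cases}\beta\,(\mathbf 1_{e=i}-1/m)&\text{if }e\in C,\\0&\text{if }e\notin C.\end{cases}
\]
On every wire, $|\psi_i|\le5/4$ and $\sum_{i\in C}\psi_i=0$. Let $\varphi_i(z)=\min_W\big(\dist(z,W)^2-\psi_i(W)\big)$, the minimum being over all wires $W$. We claim that
\begin{equation}\label{eq:dual}
\sum_{i\in C}\varphi_i(z)\ge0\qquad\text{for all }z\in\R^3 .
\end{equation}
Granting this, we use $|z-y|^2\ge\varphi_i(z)+\psi_i(y)$ for $y$ on a wire. For any $\mu$,
\[
\sum_{i\in C}d(\mu,D_i)^2\ge\int\sum_{i\in C}\varphi_i\,\mathrm d\mu+\sum_{i\in C}\int\psi_i\,\mathrm dD_i .
\]
The first term is nonnegative. In the second, the contribution of $X$ vanishes, and the extra units of each gadget contribute $\beta(m-1)\ge\alpha m-3$. This is the required bound.

It remains to prove \eqref{eq:dual}. If all wires are at distance at least $2$ from $z$, every $\varphi_i(z)$ is positive. Otherwise, only wires at distance less than $5$ from $z$ can attain the minima. If there is a single such wire, \eqref{eq:dual} follows from $\sum_i\psi_i=0$. If not, there are exactly two, a row wire $U_e$ and a column wire $V_j$ of the same gadget. Their distances $t,t'$ to $z$ satisfy $(t+t')^2\ge A_{ej}$.

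Let $I$ be the set of $i\in C$ whose minimum is attained on $U_e$. Put $p=|I|$ and $\sigma_i=\psi_i(U_e)-\psi_i(V_j)$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\in C}\varphi_i(z)=p\,t^2+(m-p)\,t'^2-\sum_{i\in I}\sigma_i\ \ge\ A_{ej}\,\frac{p(m-p)}m-\sum_{i\in I}\sigma_i .
\]
We have $\sum_{i\in C}\sigma_i=0$, and $\sigma_i\ge-1/2$ for all $i$, and $\sigma_i\le1/4$ for $i\ne e$. If $e\in C$, then
\[
\sigma_e=\beta\Big(1-\frac1m\Big)-a_j+A_{ej}\le A_{ej}-\frac5{4m}\le A_{ej}\Big(1-\frac1m\Big).
\]
The case $p=0$ is immediate. If $p>m/2$, then
\[
\sum_{i\in I}\sigma_i=-\sum_{i\in C\setminus I}\sigma_i\le\frac{m-p}2\le A_{ej}\,\frac{p(m-p)}m .
\]
If $1\le p\le m/2$, then $(m-p-1)/m\ge1/4$, and
\[
\sum_{i\in I}\sigma_i\le A_{ej}\Big(1-\frac1m+\frac{p-1}4\Big)\le A_{ej}\,\frac{m-1+(p-1)(m-p-1)}m=A_{ej}\,\frac{p(m-p)}m .
\]
This proves \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
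For a choice $J=(j_1,\dots,j_r)$ of one column per matrix, put $A_i(J)=\sum_lA^l_{ij_l}$. The optimum of $k$-means is the least total barycenter cost over partitions into $k$ parts. So the clouds of Proposition~\ref{prop:wires} satisfy
\begin{equation}\label{eq:red}
|\OPT-Q|\le5rk,\qquad\text{where }Q=\min_{J_1,\dots,J_k}\ \sum_{i=1}^N\min_{c\le k}A_i(J_c).
\end{equation}
Normalizing the masses and scaling the coordinates to integers does not affect approximation ratios. The energy of any returned solution can be evaluated in time polynomial in its size and that of the input.

\emph{(a)} We use the following theorem of \cite{Man}. Under Gap-ETH, no algorithm with running time $f(k)\cdot(\text{input size})^{o(k)}$ distinguishes set systems in which $k$ sets cover the universe from those in which any $k$ sets cover at most $2/3$ of it.

Duplicate all elements equally, so that the universe has size $N\ge500k$. Take $r=1$, with $A_{ij}=1$ if element $i$ lies in set $j$, and $A_{ij}=5/4$ otherwise. Then $Q=N$ in the first case and $Q\ge13N/12$ in the second. By \eqref{eq:red}, $\OPT\le1.01N$ or $\OPT\ge1.07N$ respectively. A $1.05$-approximation distinguishes the two cases.

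\emph{(b)} By the sparsification lemma \cite{IPZ}, ETH gives a constant $c_0>0$ such that satisfiability of $3$-CNF formulas with $v$ clauses cannot be decided in time $O(2^{c_0v})$. Fix a large integer $r$, and split the clauses into $r$ nearly equal groups. After adding dummy variables, each group has exactly $w=3\lceil v/r\rceil$ variables. We may assume that each group is satisfiable on its own.

The columns of $A^l$ are the pairs $(\pi,\lambda)$, where $\pi$ is a satisfying $0/1$ assignment of group $l$ and $\lambda=\pm1$. A row $i$ consists of a pair of groups $l_1<l_2$, a subset $Y$ of the variables of group $l_1$, and a sign $\kappa=\pm1$. There are $2^{w+1}$ rows per pair, so $N\le r^22^w$. Let $\chi_i(\pi)=(-1)^{\sum_x\pi(x)}$, the sum being over the variables $x\in Y$ that also belong to group $l_2$. Define
\[
A^l_{i,(\pi,\lambda)}=\begin{cases}\frac98-\frac18\,\kappa\lambda\,\chi_i(\pi)&\text{if }l\in\{l_1,l_2\},\\[2pt]\frac98&\text{otherwise.}\end{cases}
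\]
Then $A_i(J)=(9r-F_i(J))/8$ with $F_i(J)\in\{-2,0,2\}$, and changing the sign $\kappa$ of the row changes the sign of $F_i(J)$. Let $Q_0=N(9r-2)/8\le\frac98r^32^w$.

Suppose that the formula is satisfiable. Let $J_1$ and $J_2$ both consist of the restrictions of one satisfying assignment, with all $\lambda=+1$ in $J_1$ and all $\lambda=-1$ in $J_2$. Then $\max\{F_i(J_1),F_i(J_2)\}=2$ for every row, so $Q=Q_0$.

Suppose that it is not satisfiable, and take any $J_1,J_2$. Two of the assignments in $J_1$ disagree on a shared variable. Consider the rows of that pair of groups. The two values of $\chi_i$ agree for exactly half of the sets $Y$, so $F_i(J_1)=2$ on exactly a quarter of these rows. Also $F_i(J_2)=2$ on at most half of them. On at least a quarter of them, therefore, $\max\{F_i(J_1),F_i(J_2)\}\le0$. Hence $Q\ge Q_0+2^w/8$.

Take $\eps=1/(20r^3)$, so that $\eps Q_0\le2^w/16$. By \eqref{eq:red}, a $(1+\eps)$-approximation decides satisfiability once $v$ is large. For fixed $r$, the instance has size $2^{O(v/r)}$, with an absolute constant in the exponent. An algorithm whose exponent is $o(\eps^{-1/3})=o(r)$ would thus decide satisfiability in time $O(2^{c_0v})$ for a large enough fixed $r$. This contradicts ETH.
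\end{proof}

\end{document}
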